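# Tangent Frames via Grassmann&Stiefel Eigenmaps: a Sharp Perron–Frobenius Theorem for Connection Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral methods align the tangent spaces of a q-dimensional manifold by computing the q lowest eigenfields of a connection Laplacian. The result is a frame only if these fields are independent at every point. For smooth manifolds diffeomorphic to a closed ball, with q ≥ 2, we determine exactly when the large-sample eigenproblem has this property for every smooth positive sampling density. A surface has it if and only if the positive and negative parts of its Gaussian curvature each have integral at most π. In higher dimensions, exactly the flat manifolds have it. For the eigenproblem of Grassmann&Stiefel Eigenmaps, the Gauss map must also be weakly conformal; on the uniformly sampled Swiss roll its two eigenfields are parallel everywhere. The main tool is a Perron–Frobenius theorem: a smooth Neumann magnetic Schrödinger operator on a disc, with at most half a flux quantum of each sign, has a simple ground state without zeros. We also prove a counterpart for Hermitian matrices, with a necessary and sufficient condition on their phases.

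## 1 Introduction

Manifold Learning seeks q coordinates on a q-dimensional manifold $M\subset R^p$ that is known only through a sample. Local Principal Component Analysis (PCA) supplies a basis of each tangent space, but the bases at different points are unrelated. Several methods relate them by solving an eigenproblem: Vector Diffusion Maps [2], smoothest direction fields [6], and the **Grassmann&Stiefel Eigenmaps** (GSE) of Bernstein and Kuleshov [1].

Stage 2 of GSE assembles q eigenvectors into a p×q matrix H(X) with tangent columns. The later stages use H as the Jacobian of the reconstruction mapping and invert it to define the embedding (formulas (65) and (73) of Ref. [1]). The method therefore depends on the **frame property**

$$\operatorname{Rank}H(X)=q\quad\text{for all }X\in M. \tag{1}$$

Ref. [1] uses (1) for general single-chart manifolds and sampling measures, and postpones the mathematical justification. For scalar eigenproblems the analogous statement is the Perron–Frobenius theorem: the ground state is simple and has no zeros, whatever the weights. We ask how far this theorem extends to vector fields.

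The known results on spectral alignment concern other properties. Ref. [3] proves convergence of the sample eigenproblem. Ref. [4] constructs embeddings from a number of eigenfields that depends on the geometry. Ref. [5] bounds the average alignment error. Semidefinite relaxations of alignment are known to be exact under small random noise [7], on special graphs [8, 9], and when the residuals are small relative to the spectral gap of the graph [9].

On a surface, the connection Laplacian is a magnetic Schrödinger operator. The closest results here are those of Ref. [10, 11]: if the magnetic field vanishes on a domain with holes, circulation π around the holes forces nodal lines. Ref. [12] bounds the multiplicity of the ground state in terms of the total absolute flux and shows that it can be large.

In this paper we prove three theorems, none of which we have found in the literature.

- **Graphs.** A pattern of complex phases has the Perron–Frobenius property, on all connected subgraphs and for all weights and diagonals, exactly when its angles can be chosen to sum to less than π in absolute value around every simple cycle (Theorem 1).
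- **Surfaces.** A Neumann magnetic ground state on a disc is simple and has no zeros if the flux of each sign is at most π. The metric, weight and potential are arbitrary smooth ones (Theorem 2).
- **Manifolds.** Among manifolds diffeomorphic to a closed ball, we classify those on which the limiting eigenproblem satisfies (1) for every smooth positive sampling density (Theorem 3). For GSE on surfaces in $R^3$, they are the minimal discs of total absolute curvature at most π and the discs covering at most a quarter of a sphere.

**Note.** The results concern the alignment stage. They do not assert that the embedding later computed from a good frame is injective.

**Note.** Several devices are borrowed. Factoring out a magnetic eigenfunction goes back to Ref. [13]. Applying an isoperimetric inequality on each level curve is the method used for Wente's inequality in Ref. [14]. Forcing an eigenvalue crossing by topology is an idea of Ref. [15], and imitating graph spectra on manifolds is an idea of Ref. [16].

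Section 2 defines the alignment problem and derives its large-sample limit. Sections 3, 4 and 5 contain the three theorems. Examples, including the Swiss roll, are given in Section 6.

## 2 Frame alignment problem

Let $M\subset R^p$ be a smooth submanifold diffeomorphic to a closed q-dimensional ball, q ≥ 2. Denote by Π(x) the projector onto its tangent space at x. Let $X_1,\dots,X_n$ be independent points with a smooth positive density f on M. Let $Q_i$ be an orthonormal basis of the estimated tangent space at $X_i$, and put

$$\Pi_i=Q_iQ_i^T,\qquad S_{ij}=Q_i^TQ_j,\qquad K_{ij}=\eta(|X_i-X_j|/\varepsilon)\,{\det}^2S_{ij}.$$

Here $\eta(r)=1_{r<1}e^{-br^2}$ with fixed b ≥ 0. Step 2.1 of GSE chooses $H_i=Q_iv_i$, with q×q matrices $v_i$, to minimize

$$\Delta_1=\sum_{i,j}K_{ij}\|H_i-H_j\|_F^2\quad\text{subject to}\quad\sum_{i,j}K_{ij}(H_i^TH_i-I_q)=0. \tag{2}$$

Let R(S) denote the orthogonal polar factor of S. The connection Laplacian version [2] minimizes, under the same constraint,

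$$\Delta_0=\sum_{i,j}K_{ij}\|v_i-R(S_{ij})v_j\|_F^2. \tag{3}$$

Let ∇ be the Levi-Civita connection, II the second fundamental form, and $e_1,\dots,e_q$ an orthonormal tangent basis. The **third fundamental form** W is defined by

$$\langle Wv,v\rangle=\sum_a|II(e_a,v)|^2 .$$

It is the metric induced by the Gauss map x ↦ Π(x), up to a constant factor. Thus W is a scalar matrix at each point exactly when the Gauss map is weakly conformal.

For τ ∈ {0, 1} and a smooth weight w > 0, consider the quadratic form on tangent fields

$$\mathcal E_\tau(u)=\int_M\big(|\nabla u|^2+\tau\langle Wu,u\rangle\big)\,w, \tag{4}$$

with no boundary condition imposed. Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues relative to $\int|u|^2w$. An **eigenframe** is a matrix field $H=(u_1,\dots,u_q)$ minimizing $\sum_a\mathcal E_\tau(u_a)$ subject to $\int H^TH\,w=I_q$. Equivalently, its columns are an orthonormal basis of a space spanned by eigenfields for $\lambda_1,\dots,\lambda_q$.

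**Proposition 1.** Suppose that ε → 0, $n\varepsilon^q/\log^2n\to\infty$, and $\max_i\|\Pi_i-\Pi(X_i)\|=o(\varepsilon)$ almost surely. Then, almost surely, the minimizers of $\Delta_\tau$, extended as constants on cells of diameter o(ε), are precompact in $L^2(M)$. Every limit point is an eigenframe of (4) with $w=f^2/\int f^2$.

*Proof:* We follow the scheme of Ref. [18]. By Ref. [17], applied in a chart, there are almost surely maps carrying the sampling measure to the empirical measure and moving each point by o(ε). Their fibres are the cells. Since η is monotone and $\det^2S_{ij}\to1$ uniformly over neighbors, $n^{-2}\Delta_1$ lies, up to factors 1 + o(1), between two integrals

$$\iint\eta(|x-y|/\varepsilon')\,\|H(x)-H(y)\|_F^2\,f(x)f(y),\qquad \varepsilon'=(1\pm o(1))\varepsilon .$$

We use the following result of Ref. [19]. On a bounded Lipschitz domain, an $L^2$-bounded sequence for which

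$$\varepsilon^{-q-2}\iint\eta(|x-y|/\varepsilon)|F(x)-F(y)|^2$$

stays bounded is precompact in $L^2$. Along a convergent subsequence, the lower limit of this quantity is at least $c_\eta\int|DF|^2$ for the limit F, where $c_\eta=\int\eta(|z|)z_1^2dz$.

Apply the first assertion in a global chart, and the second in small, disjoint, nearly isometric charts. We obtain compactness and

$$\liminf\frac{\Delta_1}{\varepsilon^2\sum K_{ij}}\ge c\int\|DH\|^2w,$$

where c > 0 depends only on η and q. The limit H is tangent, and the Gauss formula gives $|Du|^2=|\nabla u|^2+\langle Wu,u\rangle$ for its columns.

The degrees $\sum_jK_{ij}$, divided by their mean, are bounded above and below and converge to $f/\int f^2$ in the interior. Hence the constraint passes to the limit. For a smooth tangent H, the trial values $\Pi_iH(X_i)$, renormalized, attain the lower bound by Taylor's formula. This proves the case τ = 1.

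For τ = 0, write $R=R(S_{ij})$. Expanding the polar decomposition with $I-S_{ij}^TS_{ij}=Q_j^T(\Pi_i-\Pi_j)^2Q_j$ gives

$$\|H_i-H_j\|_F^2-\|v_i-Rv_j\|_F^2=\|(\Pi_i-\Pi_j)H_j\|_F^2+O\big(\varepsilon^2\|v_j\|\|v_i-Rv_j\|+\varepsilon^4\|v_j\|^2\big).$$

So a bound on the normalized $\Delta_0$ implies one on the normalized $\Delta_1$, and the remainder is negligible. Along an $L^2$-convergent sequence, the first term on the right contributes $c\sum_a\int\langle Wu_a,u_a\rangle w$. Subtracting it proves the case τ = 0. □

**Alignability definition.** The manifold M is **τ-alignable** if, for every smooth weight w > 0, every eigenframe of (4) satisfies (1).

Every such weight is proportional to the square of a sampling density. Thus 1-alignability is the frame property for the limiting GSE problem under an arbitrary smooth positive density.

## 3 Perron–Frobenius property on a graph

For q = 2, rotations are unit complex numbers. Let G be a finite simple graph whose oriented edges carry unit complex numbers $z_{ij}=\bar z_{ji}$. A Hermitian matrix L is **admissible** if it is indexed by the vertices of a connected subgraph and

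- $L_{ij}=-w_{ij}z_{ij}$ with $w_{ij}>0$ on the edges of that subgraph;
- its other off-diagonal entries vanish.

Its real diagonal is arbitrary. A **lift** is a choice of real numbers $A_{ij}=-A_{ji}$ with $z_{ij}=e^{iA_{ij}}$. We write A(C) for their sum along an oriented path or cycle C.

**Theorem 1.** The following statements are equivalent.

(i) The lowest eigenvalue of every admissible matrix is simple.

(ii) No lowest eigenvector of an admissible matrix has a zero entry.

(iii) There is a lift with |A(C)| < π for every simple cycle C.

*Proof:* **(iii) implies (ii).** Let $u_j=\rho_je^{i\theta_j}$ be a lowest eigenvector, with eigenvalue λ. Choose $t_{ij}=-t_{ji}\in[-\pi,\pi]$ congruent to $\theta_j-\theta_i+A_{ij}$ modulo 2π. Then

$$u^*Lu=\sum_iL_{ii}\rho_i^2-2\sum_{\text{edges}}w_{ij}\rho_i\rho_j\cos t_{ij}. \tag{5}$$

Around a simple cycle, $\sum t_{ij}\equiv A(C)$ modulo 2π. Since |A(C)| < π, this gives $\sum|t_{ij}|\ge|A(C)|$. So the directed edge lengths $|t_{ij}|-A_{ij}$ have no negative cycle. The shortest-path distances $\theta'_j$ from a fixed vertex then satisfy

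$$|t'_{ij}|\le|t_{ij}|,\qquad\text{where } t'_{ij}=\theta'_j-\theta'_i+A_{ij}.$$

By (5), $\rho e^{i\theta'}$ is also a lowest eigenvector.

Let S be a connected component of its support. The nonnegative form L − λ splits over these components. Hence the restriction of $\rho e^{i\theta'}$ to S is a lowest eigenvector too.

Any a ∈ S can be joined to any b ∈ S by a path P in S whose steps all have t′ ≤ 0. Otherwise, every edge of S leaving the set reachable from a would have t′ ∈ (0, π]. Increasing θ′ slightly on that set would strictly decrease (5). Summing along P gives

$$\theta'_b-\theta'_a\le-A(P).$$

If u has a zero, some vertex v ∉ S is adjacent to S. Put $\alpha_j=A_{vj}+\theta'_j$ for its neighbors j ∈ S. For two distinct neighbors a, b, let C be the cycle that goes from v to a, along a simple path P as above, and back to v. Then

$$\alpha_b-\alpha_a\le-A(C)<\pi.$$

So all the $\alpha_j$ lie in an interval of length less than π, and $\sum_{j\in S}w_{vj}\rho_je^{i\alpha_j}\ne0$. This contradicts the eigenvector equation at v.

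**(ii) implies (i).** A space of dimension at least two contains a nonzero vector with a zero entry.

**(i) implies (iii).** Take internally disjoint paths $P_k$ between two vertices x and y. We claim that no combination $\sum c_kz(P_k)$ with all $c_k>0$ vanishes, where $z(P_k)$ is the product of phases along $P_k$.

To see this, take an admissible matrix on the union of the paths, with large diagonal entries at the interior vertices. Its Schur complement on {x, y} has off-diagonal entry $-\sum c_kz(P_k)$. Each $c_k$ is positive and is proportional to the first edge weight of $P_k$. If this entry could be made zero, we could choose $L_{xx}$ and $L_{yy}$ to make the whole Schur complement zero. Then L would be positive semidefinite with a two-dimensional kernel, contrary to (i).

For two paths, the claim says that no simple cycle has phase −1. Let a(C) ∈ (−π, π) be the argument of the phase of C. For three paths, it says that

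$$a(P_1P_2^{-1})+a(P_2P_3^{-1})+a(P_3P_1^{-1})=0. \tag{6}$$

Indeed, a sum of ±2π would place 0 inside the triangle with vertices $z(P_k)$.

We construct a lift with A(C) = a(C) by adding edges one at a time. For a new edge e from y to x, it suffices to show that a(Pe) − A(P) is the same for all simple paths P from x to y in the old graph. For two paths differing by one detour, this follows from (6).

Any path P can be turned into any other path P′ by such detours. Follow P′ from where it first leaves P until it next meets P, and then continue along P. Each such step lengthens the common initial segment. □

Ref. [1] also proposes an orthogonal version of GSE. It requires solving the **Averaged Orthogonal Procrustes Problem**, that is, maximizing $\sum K_{ij}\operatorname{Tr}(v_i^TS_{ij}v_j)$ over orthogonal matrices $v_i$.

**Corollary of Theorem 1.** Let q = 2. Suppose that the positive weights $K_{ij}$, i ≠ j, form a connected graph, that $\det S_{ij}>0$ on its edges, and that the phases $z_{ij}=R(S_{ij})$ satisfy (iii). Then the Procrustes problem over rotations has a unique solution up to a common rotation, and its complex semidefinite relaxation is exact.

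*Proof:* For rotations, $\operatorname{Tr}(v_i^TS_{ij}v_j)$ is $\operatorname{Re}(\bar v_iz_{ij}v_j)$ times the sum of the singular values of $S_{ij}$. So the problem is to minimize $v^*Lv$ over $|v_i|=1$, for an admissible L.

The relaxation minimizes Tr(LY) over Y ⪰ 0 with unit diagonal. By semidefinite duality, there is a real diagonal D such that L + D ⪰ 0 and (L + D)Y = 0 for every optimal Y. By Theorem 1, the kernel of L + D has dimension one. Hence Y is unique and has rank one. □

**Note.** For a plane graph, such as a triangulated disc, there is a simple sufficient condition for (iii). Let $\kappa_F\in(-\pi,\pi]$ be the angle of the phase around a bounded face F. The face boundaries form an integer basis of the cycles, so some lift has $A(\partial F)=\kappa_F$. Hence (iii) holds if $\sum(\kappa_F)_+<\pi$ and $\sum(\kappa_F)_-<\pi$. This condition involves neither the weights nor the number of vertices.

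## 4 Perron–Frobenius property on a surface

In this section M is a compact connected smooth Riemannian surface with boundary, diffeomorphic to a plane domain. Let w > 0 and V be smooth real functions, and let A be a smooth real one-form. Consider

$$\mathcal Q_A(u)=\int_M\big(|du-iAu|^2+V|u|^2\big)w,\qquad u\in H^1(M;\mathbb C). \tag{7}$$

Its eigenvalues are taken relative to $\int|u|^2w$ and counted over ℂ. Put

$$\Phi=\sup\Big\{\Big|\oint_\Gamma A\Big|:\ \Gamma\text{ a smooth simple closed curve}\Big\}.$$

If M is a disc and dA = B dvol, then

$$\Phi=\max\Big(\int B_+,\int B_-\Big). \tag{8}$$

Stokes' formula gives one inequality. For the other, nearly exhaust {B > 0} or {B < 0} by finitely many disjoint small discs, and join them into one disc by thin corridors.

**Theorem 2.** Suppose that Φ < π, or that M is a disc and Φ ≤ π. Then the lowest eigenvalue of (7) is simple, and its eigenfunction u has no zeros on M, including the boundary. Moreover,

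$$\lambda_2-\lambda_1\ge(1-\Phi/\pi)\,\mu, \tag{9}$$

where μ is the first nonzero eigenvalue of $\int|dh|^2|u|^2w$ relative to $\int|h|^2|u|^2w$.

The proof occupies Sections 4.1–4.3. It uses standard elliptic regularity and maximum principles [20]. It also uses unique continuation [21]: a solution of the eigenvalue equation that vanishes on an open set vanishes identically.

### 5.1 is independent of this section's details; we begin with the energy identity.

### 4.1 Energy along streamlines

Call an eigenfunction **regular** if it is the exponential of a smooth complex function.

**Lemma 1.** Under the assumptions of Theorem 2, a regular eigenfunction is a ground state, its eigenvalue is simple, and (9) holds.

*Proof:* Let u be regular, with eigenvalue λ. Put $m=|u|^2w$ and $\xi=\operatorname{Im}(du/u)-A$. For a smooth complex h, testing the eigenvalue equation with $|h|^2u$ gives

$$J(h):=\mathcal Q_A(uh)-\lambda\int|uh|^2w=\int m\big(|dh|^2+2\langle\xi,\operatorname{Im}\bar h\,dh\rangle\big). \tag{10}$$

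Testing with iζu, for real ζ, gives $\int m\langle\xi,d\zeta\rangle=0$. Thus the one-form ∗(mξ) is closed and vanishes along ∂M. The boundary curves generate the homology of M, so ∗(mξ) = dψ for a smooth ψ that is locally constant on ∂M.

By Sard's theorem, almost every level set {ψ = α} is a finite union of simple closed curves in the interior. Along them ξ is tangent and nonzero. We call these curves **streamlines**. Orient each streamline Γ by ξ and parametrize it by dϑ = |ξ| dl, where l is arc length. Since u is regular, the period of this parameter satisfies

$$c(\Gamma)=\oint_\Gamma\xi=-\oint_\Gamma A\le\Phi. \tag{11}$$

We have |dψ| = m|ξ|, so the coarea formula turns (10) into

$$J(h)=N(h)+\int d\alpha\sum_{\Gamma\subset\{\psi=\alpha\}}J_\Gamma(h), \tag{12}$$

where

$$N(h)=\int_{\xi=0}m|dh|^2+\int_{\xi\ne0}m|\partial_\perp h|^2,\qquad J_\Gamma(h)=\oint_\Gamma\big(|h_\vartheta|^2+2\operatorname{Im}\bar hh_\vartheta\big)d\vartheta .$$

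Here $\partial_\perp$ is the derivative orthogonal to ξ. Omitting the terms $2\operatorname{Im}\bar hh_\vartheta$ from (12) gives $\int m|dh|^2$.

Expand h on Γ in the modes $e^{2\pi ik\vartheta/c}$, where c = c(Γ) ≤ π. Let $e_k$ be the contribution of mode k to $\oint|h_\vartheta|^2d\vartheta$. Then

$$J_\Gamma(h)=\sum_{k\ne0}\Big(1+\frac{c}{\pi k}\Big)e_k\ \ge\ \Big(1-\frac c\pi\Big)e_{-1}+\Big(1-\frac{c}{2\pi}\Big)\sum_{k\ne-1}e_k. \tag{13}$$

It follows from (11)–(13) that

$$J(h)\ge(1-\Phi/\pi)\int m|dh|^2. \tag{14}$$

So u is a ground state. The function uh is orthogonal to u exactly when $\int mh=0$, which gives (9). For Φ < π it also gives simplicity.

Now let M be a disc and Φ = π, and normalize ψ = 0 on ∂M. If uh is a ground state, then J(h) = 0 and hence N(h) = 0. So $h=h_1+ih_2$ has real rank at most one almost everywhere. By Stokes' formula, the last term of (10) equals $\pm4\int\psi\,dh_1\wedge dh_2=0$. Therefore $\int m|dh|^2=0$, and h is constant. □

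### 4.2 Absence of zeros

Let Σ be the set of s ∈ [0, 1] for which $\mathcal Q_{sA}$ has a regular eigenfunction. By Lemma 1, it suffices to prove that 1 ∈ Σ. The scalar Perron–Frobenius theorem gives 0 ∈ Σ.

By elliptic estimates, the normalized ground states for 0 ≤ s ≤ 1 form a compact set in $C^\infty(M)$. At a point of Σ the ground state is simple, so the ground states for nearby s are uniformly close to multiples of it. Hence Σ is open.

To prove that Σ is closed, let $s_n\in\Sigma$ tend to s. We may assume that the regular ground states $u_n$ converge smoothly to a ground state u. Give the objects of Section 4.1 an index n and take $h_n=1/u_n$. Then

$$J_n(h_n)=\mathcal Q_{s_nA}(1)-\lambda_1(s_nA)\int w\le C,\qquad m_n|dh_n|^2=w\,|du_n/u_n|^2. \tag{15}$$

If sΦ < π, then (14) and (15) give, for large n,

$$\int_M|du_n/u_n|^2\le C. \tag{16}$$

Section 4.3 proves (16) in the remaining case.

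Given (16), the functions $\log|u_n|$ are bounded in $H^1(M)$, because they are uniformly bounded on a small disc where u ≠ 0. Trudinger's inequality states that on a surface, $\int e^{2|F|}$ is bounded on bounded subsets of $H^1$. By Fatou's lemma, $\int|u|^{-2}<\infty$.

This integral diverges near any interior or boundary zero of a Lipschitz function on a surface. So u has no zeros. Being a uniform limit of regular functions, it is regular, and s ∈ Σ.

### 4.3 The borderline flux

It remains to prove (16) when M is a disc, Φ = π and $s_n\to1$.

First we record three properties of Ω = {u ≠ 0}.

- It is dense, by unique continuation.
- It is connected. Otherwise the restriction of u to one component would be a ground state vanishing on an open set.
- It meets ∂M. Otherwise the Neumann condition would make the Cauchy data of u vanish, and extension by zero would contradict unique continuation.

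**Lemma 2.** There is δ > 0 with the following property. For all large n, every streamline Γ of $u_n$ with c(Γ) > π − δ meets {|u| ≥ δ} in a set of ϑ-length at least δ.

*Proof:* Suppose not. Along a subsequence, there are streamlines $\Gamma_n$ with $c(\Gamma_n)\to\pi$ whose ϑ-length in each compact subset of Ω tends to zero. Let $D_n$ be the discs they bound. Replacing (u, A) by (ū, −A) if necessary, we may assume that $\int_{D_n}B\to\pi$. By (8), it follows that

$$\int B_+=\pi,\qquad B1_{D_n}\to B_+\ \text{ in }L^1.$$

Choose the sign of $\psi_n$ so that $-\operatorname{div}(m_n^{-1}\nabla\psi_n)=s_nB$, and put

$$\varphi_n=(\psi_n-\psi_n|_{\Gamma_n})\,1_{D_n}.$$

These functions vanish on ∂M. They are uniformly Lipschitz, since $m_n\xi_n=w\operatorname{Im}\bar u_n(du_n-is_nAu_n)$ is bounded. Pass to a uniform limit φ, with weak convergence of the gradients. For every Lipschitz ζ on M, Green's formula gives

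$$\int m_n^{-1}\langle\nabla\varphi_n,\nabla\zeta\rangle=s_n\int_{D_n}B\zeta-\oint_{\Gamma_n}\zeta\,d\vartheta. \tag{17}$$

Take $\zeta=\min(\varphi_n,0)$. The right side is at most $C\int_{D_n}B_-$, which tends to zero. As $m_n^{-1}$ is bounded below, we get φ ≥ 0.

Next take ζ with compact support in Ω, not necessarily vanishing on ∂M. The limit of (17) is

$$\int m^{-1}\langle\nabla\varphi,\nabla\zeta\rangle=\int B_+\zeta. \tag{18}$$

Extend the surface and m slightly across a boundary arc contained in Ω, and extend φ by zero. By (18), φ is a nonnegative weak supersolution on a connected open set, and it vanishes on an open subset. The strong minimum principle gives φ = 0 on Ω. Then (18) gives $B_+=0$ on the dense set Ω, contrary to $\int B_+=\pi$. □

Put Z = {|u| ≥ δ}. We claim that, for large n, every streamline satisfies

$$\oint_\Gamma|h_\vartheta|^2d\vartheta\le C_\delta\Big(J_\Gamma(h)+\int_{\Gamma\cap Z}|h_\vartheta|^2d\vartheta\Big). \tag{19}$$

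For c ≤ π − δ this follows from (13). Otherwise (13) still gives $\sum_{k\ne-1}e_k\le2J_\Gamma(h)$. The mode k = −1 of $h_\vartheta$ has constant squared modulus $e_{-1}/c$, so Lemma 2 gives

$$\delta\,e_{-1}/c\le2\int_{\Gamma\cap Z}|h_\vartheta|^2d\vartheta+4J_\Gamma(h).$$

This proves (19). Integrating it over the levels, we obtain

$$\int_M m_n|dh|^2\le C\Big(J_n(h)+\int_Zm_n|dh|^2\Big).$$

For $h=1/u_n$ the right side is bounded, by (15) and the smooth convergence of $u_n$. This proves (16) and completes the proof of Theorem 2. □

## 5 Classification of alignable manifolds

We return to the setting of Section 2. Denote the Gaussian curvature of a surface by K.

**Theorem 3.** Let $M\subset R^p$ be a smooth submanifold diffeomorphic to a closed q-dimensional ball, q ≥ 2, and let τ ∈ {0, 1}. Then M is τ-alignable if and only if both of the following conditions hold:

(a) τW is a scalar matrix at every point;

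(b) either q = 2 and $\max(\int K_+,\int K_-)\le\pi$, or q ≥ 3 and M is flat.

In this case, for each weight, the eigenframe is unique up to a constant orthogonal matrix, and it is a positive function times an orthonormal frame.

Section 5.1 proves sufficiency. Section 5.2 constructs the weights that are used in Sections 5.3 and 5.4 to prove necessity. Throughout, we fix a smooth orthonormal frame on M, so that tangent fields become $R^q$-valued functions.

### 5.1 Sufficiency

Write τW = V·I. For q = 2, tangent fields are complex functions and ∇ = d − iA, with dA = ±K dvol. So (4) is the form (7). By (8) and Theorem 2, the lowest real eigenspace is spanned by u and iu, where u has no zeros.

For q ≥ 3, the flat simply connected manifold M has a parallel orthonormal frame. In that frame, (4) consists of q copies of one scalar form, whose ground state is simple and positive. Both cases give the last assertion of the theorem.

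### 5.2 Sampling near a network

Assume from now on that M is τ-alignable. Then

$$\lambda_q<\lambda_{q+1}\quad\text{for every weight.} \tag{20}$$

Otherwise the eigenfields with eigenvalues at most $\lambda_q$ would span a space of dimension greater than q. Some nonzero element of it would vanish at a given point, and we could include that element in the span of an eigenframe.

By (20), the space E(w) spanned by the lowest q eigenfields depends continuously on w. By alignability, evaluation $\mathrm{ev}_x:E(w)\to R^q$ is an isomorphism for every x.

Identify M with the unit ball by a diffeomorphism. A **network** consists of

- two distinct interior points x and y;
- smooth embedded interior arcs $\gamma_i:[0,1]\to M$ from x to y, meeting only at their ends;
- continuous functions $\omega_i>0$ on [0, 1].

Put $\nu=\delta_x+\delta_y+\sum_i(\gamma_i)_*(\omega_i\,dt)$. On fields that are continuous on the network and of class $H^1$ on each arc, consider the following form relative to $L^2(\nu)$:

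$$\sum_i\int_0^1\frac{|\nabla_tu|^2}{|\gamma_i'|^2}\,\omega_i\,dt+\tau\int\langle Wu,u\rangle\,d\nu. \tag{21}$$

Let $g_z$ be the Gaussian measure $N(z,\sigma^2I)$ conditioned on the ball. Define a smooth positive weight by $w_\sigma\,d\mathrm{vol}=\int g_z\,d\nu(z)$.

**Lemma 3.** As σ → 0, each eigenvalue of (4) with weight $w_\sigma$ tends to the corresponding eigenvalue of (21). Along a subsequence, the values at x and y of the first k orthonormal eigenfields tend to those of corresponding orthonormal eigenfields of (21). The same holds if the network varies and converges to a network, with the arcs converging in $C^1$ and the $\omega_i$ uniformly.

*Proof:* For a fixed smooth field u, the form (4) tends to $\int(|\nabla u|^2+\tau\langle Wu,u\rangle)\,d\nu$.

Every network field can be approximated in $H^1$ by smooth fields on M that have ∇u = 0 at x and y and arbitrarily small transversal derivatives in $L^2(\nu)$. To see this, first match the values at x and y by a field with ∇u = 0 there. Then correct its values and transversal derivatives on compact subsets of the open arcs, which are disjoint. The min–max principle now gives the upper bounds for the eigenvalues.

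For the lower bounds, take fields u of bounded norm and energy, and put $\tilde u(z)=\int u\,dg_z$. The Poincaré inequality for a Gaussian measure on a convex set [22] gives

$$\int|u-\tilde u(z)|^2dg_z\le C\sigma^2\int|du|^2dg_z. \tag{22}$$

Hence the norm and the potential energy of u differ from those of ũ by o(1).

Differentiating the Gaussian in a direction e gives

$$\partial_e\tilde u(z)=\sigma^{-2}\int(u-\tilde u(z))\,\langle\,\cdot-z,e\rangle\,dg_z.$$

Insert a cutoff 0 ≤ χ ≤ 1 that equals one near the network and zero near ∂M, and integrate by parts. The result is $\int\chi\,\partial_eu\,dg_z$, up to an exponentially small multiple of $\|u\|_{L^2(g_z)}$. Since $g_z$ concentrates at z, the Cauchy–Schwarz inequality yields

$$|\nabla_e\tilde u(z)|\le(|e|+o(1))\|\nabla u\|_{L^2(g_z)}+o(1)\|u\|_{L^2(g_z)},$$

uniformly on the network, where |e| is the Riemannian length at z.

Thus the fields ũ are bounded in $H^1$ on the network. The value of (21) at any limit point is at most the lower limit of (4). By min–max, the eigenvalues and eigenspaces converge.

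Finally, rescale the ball of radius σ about x to unit size. After normalization, the weight there is bounded above and below and has bounded derivatives. Interior elliptic estimates bound the rescaled eigenfields in $C^1$ on the half ball. Together with (22), this gives u(x) − ũ(x) → 0. The same holds at y. □

The last assertion of Lemma 3 makes the convergence uniform over compact families of networks, for spectral subspaces lying below a gap.

### 5.3 Necessity of condition (a)

Suppose that $P=\tau W(x_0)$ is not scalar at an interior point $x_0$. Let k and l be the multiplicities of its smallest and largest eigenvalues. Then k, l ≥ 1 and k + l ≤ q.

For a unit vector e at $x_0$, take the network with the single arc $\gamma(t)=x_0+(2t-1)re$ and the constant function $\omega=2\delta r^2$. The vectors e and −e give the same weight, so this is a family of weights over $RP^{q-1}$.

As r → 0, the mass of the arc tends to zero and its energy tends to $(\delta/2)\int|u'|^2dt$. The lowest 2q eigenvalues and eigenvectors of (21) therefore tend, uniformly in e, to those of

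$$\langle Pv,v\rangle+\langle Pv',v'\rangle+\tfrac\delta2|v-v'|^2,\qquad(v,v')=(u(x),u(y)).$$

The remaining eigenvalues tend to infinity. On the vectors (v, v) this form has the eigenvalues of P, and on the vectors (v, −v) it has those of P + δI.

Choose δ slightly smaller than the difference between the extreme eigenvalues of P. Then there is a spectral gap below which lie exactly

- the vectors (v, v) with v orthogonal to the top eigenspace of P;
- the vectors (v, −v) with v in the bottom eigenspace of P.

Fix r small, and then σ small. By Lemma 3, the eigenfields of (4) below this gap form a vector bundle $\mathcal V$ of rank q − l + k over $RP^{q-1}$.

Replacing e by −e exchanges x and y. Project u(x) + u(y) and u(x) − u(y) onto the two subspaces of $R^q$ just listed. This identifies $\mathcal V$ with the sum of a trivial bundle and k tautological line bundles. Its total Stiefel–Whitney class is therefore

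$$\mathrm{sw}(\mathcal V)=(1+a)^k\in\mathbb Z_2[a]/(a^q).$$

The bundle E is trivialized by $\mathrm{ev}_{x_0}$. Both E and $\mathcal V$ consist of the eigenfields below a gap, so one contains the other.

If k ≤ l, then $E=\mathcal V\oplus F$ with F of rank l − k, and $(1+a)^k\,\mathrm{sw}(F)=1$. The left side is a polynomial of degree between k and l ≤ q − 1, so this is impossible.

If k > l, then $\mathcal V=E\oplus F$ with F of rank k − l. But $\mathrm{sw}_k(F)=a^k\ne0$, although k exceeds the rank of F. This contradiction proves (a).

### 5.4 Necessity of condition (b)

We now have τW = V·I. Since q ≥ 2, there are distinct interior points x and y with V(x) = V(y). Subtract this value from V.

**Lemma 4.** Let $U_i$ be the parallel transports along the arcs of a network from x to y, and put $T(a)=\sum a_iU_i$. Let $\mathcal P$ be a compact set of vectors a with positive entries, on which T is invertible. Then $T:\mathcal P\to GL(q,R)$ is null-homotopic.

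*Proof:* Put $\omega(t)=e^{\Lambda|t-1/2|}$. For fields vanishing at both ends of an arc, Hardy's inequality gives $\int|u|^2\omega\le4\Lambda^{-2}\int|\nabla_tu|^2\omega$. Fix Λ so large that each form

$$\int_0^1\big(|\nabla_tu|^2|\gamma_i'|^{-2}+V|u|^2\big)\omega\,dt$$

is coercive on such fields.

In a parallel frame along the arc, this form is scalar. Its minimum for prescribed end values v, v′ is therefore

$$\alpha_i|v|^2+\beta_i|v'|^2-2c_i\langle v',U_iv\rangle.$$

Here $c_i>0$. Indeed, the scalar solution with end values (1, 0) is nonnegative and has a strictly negative derivative at t = 1.

Take $\omega_i=\varepsilon a_i\omega/c_i$. As ε → 0, the mass of the arcs tends to zero. The lowest 2q eigenvalues of (21), divided by ε, and the end values of their eigenfields tend to the eigenvalues and eigenvectors of

$$\begin{pmatrix}\alpha I&-T^T\\-T&\beta I\end{pmatrix},\qquad\alpha=\sum\frac{a_i\alpha_i}{c_i},\quad\beta=\sum\frac{a_i\beta_i}{c_i}.$$

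By coercivity, the other rescaled eigenvalues tend to infinity.

For $a\in\mathcal P$, the singular value decomposition of T splits this matrix into 2×2 blocks with negative off-diagonal entries. Each block has one eigenvalue above max(α, β). Its other eigenvalue lies below min(α, β) and has a positive eigenvector. Hence the lowest q-dimensional subspace is the graph of an invertible matrix $\Theta_0(a)$ with the same orthogonal polar factor as T(a). In particular, $\Theta_0$ and T are homotopic on $\mathcal P$.

Fix ε small, and then σ small. By Lemma 3, the matrix $\Theta(a)=\mathrm{ev}_y\,\mathrm{ev}_x^{-1}$, formed from $E(w_\sigma)$, is uniformly close to $\Theta_0(a)$ on $\mathcal P$. So Θ is homotopic to T there. By alignability, Θ is continuous and invertible on the whole positive orthant, which is contractible. □

**Case q = 2.** Suppose that $\int K_+>\pi$; the case of $K_-$ is symmetric. The construction used for (8) gives a smooth interior disc D with x, y ∈ ∂D and

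$$\kappa=\int_DK\in(\pi,2\pi).$$

By continuity, some arc from x to y divides D into two parts of curvature κ/2 each. This arc and the two boundary arcs have parallel transports with relative angles 0, κ/2 and κ.

The corresponding three points of the unit circle contain 0 in the interior of their convex hull. So there is a loop of positive vectors a on which T(a) runs once around a small circle centered at 0. This loop is not null-homotopic in GL(2, R), contrary to Lemma 4.

**Case q ≥ 3.** Suppose that M is not flat, and let G ⊂ SO(q) be the holonomy group of its interior at x. It is nontrivial and connected. By Ref. [23] (Chapter IV, Section 5), it is compact, and it is a direct product of groups acting irreducibly on mutually orthogonal subspaces.

The parallel transports from x to y form a coset $U_0G$. Choose a fine finite net in this coset, and paths realizing its elements. Since q ≥ 3, small perturbations make these paths embedded and disjoint except at their ends.

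A partition of unity on G, with a small positive constant added to each function, gives a continuous positive vector a(g) with

$$\|T(a(g))-U_0g\|<1/2\quad\text{for all }g\in G.$$

By Lemma 4, the inclusion G → SO(q) is null-homotopic.

If G is not abelian, the closed three-form Tr(X[Y, Z]) on SO(q) restricts to a nonzero bi-invariant form on G. Such a form on a compact group is not exact, which is a contradiction.

If G is abelian, each irreducible factor is the rotation group of a plane. Then G contains a loop generating $\pi_1(SO(q))$, which is again a contradiction. This completes the proof of Theorem 3. □

**Note.** The case q = 2 uses only the form (7), so it also shows that Theorem 2 is sharp for each individual field on a disc. Whenever Φ > π, some smooth positive weight has a ground state with a zero.

**Note.** The weights constructed in this section are far from uniform, and the degenerate eigenframe may be one of several minimizers. Example 1 below shows a complete collapse under uniform sampling.

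## 6 Examples

**Example 1** is the *Swiss roll*. Let M = γ × [0, d], where the plane curve γ has length ℓ and curvature κ(s). Let the sampling be uniform. For a field $u=u_1e_s+u_2e_y$, with $e_y$ along the axis,

$$\mathcal E_1(u)=\int\big(|du_1|^2+\kappa^2u_1^2+|du_2|^2\big)w.$$

The fields along the axis supply the eigenvalues 0 and $\pi^2/\max(\ell,d)^2$. The fields along γ have eigenvalues at least min κ². Therefore, if ℓ·min|κ| > π, both columns of every eigenframe are parallel to the axis at every point.

The standard roll is γ(t) = t(cos t, sin t) with 3π/2 ≤ t ≤ 9π/2. It has ℓ > 9π² and κ > 1/15, so it satisfies this inequality. Under the assumptions of Proposition 1, the mean square of the smallest singular values of the matrices $H_i$ from Step 2.1 of GSE tends to zero almost surely.

By Theorem 3, replacing (2) with (3) removes the collapse for every smooth positive density. The experiments of Ref. [1] use the orthogonal version of GSE, so they do not conflict with this example. □

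**Example 2** concerns *surfaces in* $R^3$. Here W is the square of the shape operator, so condition (a) for τ = 1 says that $\kappa_1=\pm\kappa_2$ at each point. Where the mean curvature is nonzero, the surface is umbilic and its mean curvature is locally constant. By connectedness, M is minimal or lies on a sphere.

Hence a disc in $R^3$ is 1-alignable exactly when it is minimal with $\int|K|\le\pi$, or covers at most a quarter of the area of a sphere. □

**Example 3** concerns *higher dimensions*. A flat hypersurface has at most one nonzero principal curvature. So, for q ≥ 3, the only 1-alignable hypersurfaces are pieces of hyperplanes. Nonlinear examples exist in higher codimension: every smoothly embedded closed q-ball in a product of q circles of equal radius in $R^{2q}$ satisfies (a) and (b). □
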